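# Segmenting Watermarked Texts When No Window Is Significant

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model provider can watermark its responses with a key sequence of length $n$, starting each response at a random position of the key. The detector must then try all $n$ positions, so a response needs about $\log n$ nats of entropy to be recognized. We consider texts assembled from many shorter responses, as happens with autocomplete, and ask whether their number can make up for their weakness. It can down to $\frac12\log n$ nats per response and, in the worst case, no further. Above this level, we recover change points by counting the key positions that match some part of the text. For responses of min-entropy $\log A$, the error is of order $n/A$ responses, which is minimax optimal. Below this level, we show that for every distribution-preserving decoder, an infinite stream of unedited responses can be indistinguishable from an unwatermarked stream, even to a detector holding the key.

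## 1 Introduction

Large language models (LLMs) often contribute to a document a few words at a time. A writer accepts a suggestion, types something, and accepts another. A long passage can thus be mostly machine-generated without containing any long response.

Li, Li and Zhang (2024) proposed a method for separating the watermarked and non-watermarked parts of a text. It compares each window of $B$ tokens with every position of the key, converts the best score into a randomization $p$-value, and looks for changes in the distribution of these $p$-values. Their power guarantee for the scan requires $B\gg\log n$. Their change point statistic, however, pools many windows and does not need any one $p$-value to be small. This raises a question: *can a text be segmented when none of its windows is significant, provided that it is long enough?*

If distant windows were independent, any departure from uniformity would eventually become visible. But all windows are compared with the same key; for instance, equal windows have equal scan statistics however far apart they are. We show that the shared key limits every method. Suppose that each response has min-entropy at least $\log A$, where $A=n^s$ and $s<1$.

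- If $s>1/2$, the start of a watermarked passage can be located to within $O_p(n/A)$ responses. No decoder or estimator does better.
- If $s<1/2$, the worst-case error is a constant fraction of the text, whatever its length.

The transition is abrupt. As $s$ decreases to $1/2$, the error grows to about $\sqrt n$, and then localization becomes impossible.

### 1.1 Related works and contributions

Exponential minimum sampling is due to Aaronson (2023). Kuditipudi et al. (2023) introduced the randomly shifted key sequence, with an error bound that grows linearly in $n$. Li et al. (2026) showed that, for a text generated under one of $n$ independent keys, detection and attribution take $(1+o(1))\log n$ nats. These results concern a single response.

Segmentation has been developed further by Pan et al. (2024), Zhao et al. (2024) and Li, Liu and Li (2025). Bonnerjee et al. (2025) obtain error bounds for watermarked intervals, and Blanchet et al. (2026) obtain sharp boundaries for sparse, fragmented signals. In these last two works, the detector knows which key variable to test at each token. Our difficulty is that it does not.

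Averaging scores over candidate keys when the key is redrawn is examined in arXiv:2612.35509. Pooling individually undetectable effects is classical (Donoho and Jin, 2004), and scoring repeated strings only once is standard (Fernandez et al., 2023). Dao et al. (2026) and Han and Hashimoto (2026) show that a fixed key can bias scores across an unwatermarked corpus, and the latter relate this bias to the diversity of the corpus. We know of no earlier result that identifies the threshold $\frac12\log n$.

We make three contributions.

(a) We show that any window test of size $q$ can be used for segmentation once $q\ll n^{-1/2}$, up to logarithmic factors, whereas the union bound for a scan requires $q\ll n^{-1}$. When $q$ decays exponentially in $B$, this halves the required response length; see Theorems 1–2.

(b) We prove matching lower bounds for all distribution-preserving decoders and all detectors; see Theorem 3 and Corollary 1. We also show that reducing each response to its scan $p$-value can square the localization error; see Proposition 1.

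(c) We determine how much varied prompts help. If the responses are spread over about $M$ strings in total, the detection threshold is $AM\asymp n$; see Theorem 4.

## 2 Problem setup

### 2.1 Fragment generation

Let $\mathcal V$ be the vocabulary. The key $\xi=(\xi_1,\dots,\xi_n)$ has i.i.d. entries with law $\nu$, indexed modulo $n$. Each response, which we call a *fragment*, has $B$ tokens, and we assume that $B$ divides $n$. Write $\zeta_k=(\xi_k,\dots,\xi_{k+B-1})$ for the $k$th key window and $\zeta$ for a generic window.

A *decoder* is a measurable map $G$ such that $G(\zeta,P)$ has law $P$ for every distribution $P$ on $\mathcal V^B$. Running inverse transform sampling or exponential minimum sampling (EMS) for $B$ steps gives a decoder. A *call with law $P$* draws a new uniform offset $k$ and returns $G(\zeta_k,P)$. The law $P$ is determined by the LLM and the prompt.

A *local test* is a rule that declares whether a string $w\in\mathcal V^B$ *matches* a key window. It has size $q$, and power $\beta$ at $P$, if
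$$
\mathbb P(w\text{ matches }\zeta)\le q\quad\text{for every }w,\qquad \mathbb P(G(\zeta,P)\text{ matches }\zeta)\ge\beta .
$$
Enlarging $q$ if necessary, we always take $q\ge1/n$.

**Example 1 (Token-wise EMS).** Each $\xi_k$ consists of independent standard exponential variables $E_{kv}$, $v\in\mathcal V$. Given a next-token distribution $p$, the decoder selects $\arg\min_v E_{kv}/p(v)$. Conditionally on the output, the selected entries are independent exponentials whose means are the probabilities of the selected tokens (Li, Li and Zhang, 2024, Lemma 1 and proof of Corollary 1).

Suppose that all next-token probabilities are at most $1/K$, where $K\ge2$ is an integer. Declare a match if $\sum_{t=1}^B E_{k+t-1,w_t}\le B/K$. This thresholds the EMS score used in that paper. A gamma variable has median below its mean (Chen and Rubin, 1986), so we may take $\beta=1/2$. Chernoff's bound gives size
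$$
e^{-Bd(K)},\qquad d(K)=\log K-1+1/K .
$$

**Example 2 (Fragment-wise EMS).** Regard a whole fragment as one token, so that $B=1$, and apply EMS. Suppose that $\max_wP(w)\le1/A$ for an integer $A\le n$. Declare a match if $E_{kw}\le1/A$. Then we may take $q=1/A$ and $\beta=1-e^{-1}$.

### 2.2 Watermark detection

The published text $\tilde y_{1:m}$ is divided by deterministic change points $\tau_1<\dots<\tau_J$ into segments that are alternately non-watermarked and watermarked, in either order. The user has private randomness, independent of the key and the offsets. Non-watermarked segments are functions of this randomness alone.

A watermarked segment contains fragments at deterministic, disjoint positions, and the user types its remaining tokens. The typed tokens and the laws of the calls may depend on the private randomness and on earlier fragments. We assume that the local test has power $\beta$ at every law used. The detector sees only the key and the text. It does not know the laws, the offsets or the positions of the fragments.

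Call a position a *restart* if no fragment straddles it and the user's choices from then on do not use earlier fragments. Position 1 is a restart, as is the beginning of an independent writing session. For an interval $I$, let $D(I)$ be the number of calls begun between the last restart at or before the start of $I$ and the end of $I$.

The usual scan searches the key for each window of text. We instead search the text for each window of the key. Let $\mathcal W(I)$ be the set of length-$B$ sub-strings of $\tilde y_I$, and define
$$
\Phi(\xi,I)=\#\{k:\ \text{some }w\in\mathcal W(I)\text{ matches }\zeta_k\}.
$$
Let $\delta\in(0,1]$ be a lower bound on the number of fragments per token in watermarked text, and put
$$
\lambda=\beta\delta,\qquad L=\frac{1024\,Bnq}{\lambda^2}.
$$
Draw one independent key $\xi'$. We label $I$ as watermarked if
$$
\Phi(\xi,I)-\Phi(\xi',I)\ge\lambda|I|/8. \tag{1}
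$$

**Theorem 1.** *Let $I$ be an interval of length $h$.*

*(i) If $\tilde y_I$ is independent of the key, then (1) holds with probability at most $2e^{-h/L}$.*

*(ii) Suppose that $I$ contains at least $\delta h$ complete fragments and*
$$
16\,Bq\,D(I)\le\lambda. \tag{2}
$$
*Then (1) fails with probability at most $4e^{-h/L}$.*

To see where the square root comes from, take $B=\delta=1$. The fragments add about $\beta h$ to a count whose null fluctuations are at most of order $\sqrt{nhq}$. We therefore want $h\gg nq$. A fragment adds to the count only if its key position is not already matched by chance, so we also want $hq\ll1$. The two requirements are compatible when $nq^2\ll1$.

## 3 Sub-string identification

We label a coarse partition of the text and then refine each boundary. A *cell of length $h$* is an interval $(jh,(j+1)h]$ with $j$ an integer.

**Algorithm 1.** The input is the text, the key, and a level $\alpha\in(0,1)$.

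1. Draw $\xi'$. Let $H$ be the smallest power of two that is at least $L\log(4m/\alpha)$.
2. Label every complete cell of length $H$ by (1).
3. For each boundary $t$ between cells with different labels, let $a$ be the label on the left. For $h=H,H/2,\dots,2$:
   - split $(t-h,t+h]$ into four cells of length $h/2$ and label them by (1), ignoring positions outside the text;
   - if $j$ of them have label $a$, replace $t$ by $t-h+jh/2$.
4. Return the resulting points $\hat\tau_1,\hat\tau_2,\dots$, in the order of the initial boundaries.

**Theorem 2.** *Suppose that every segment has length at least $2H$. Suppose also that every interval $I$ inside a watermarked segment with $L\le|I|\le H$ contains at least $\delta|I|$ complete fragments.*

*(i) If these intervals satisfy (2), there is an event $\mathcal E$ of probability at least $1-\alpha$ on which Algorithm 1 returns exactly $J$ points. Moreover,*
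$$
\mathbb P\big(\mathcal E,\ |\hat\tau_j-\tau_j|\ge6xL\big)\le64e^{-x}\qquad(1\le j\le J,\ x\ge1). \tag{3}
$$

*(ii) Suppose instead that the first segment is non-watermarked, $J\ge1$, and $48qH\le\lambda$. Then $\hat\tau_1$ exists on an event $\mathcal E$ of probability at least $1-\alpha$, and (3) holds for $j=1$. No condition on restarts is needed.*

If every session has at most $D_0$ calls, then $D(I)\le D_0+\lceil H/B\rceil$. Part (i) therefore covers arbitrarily many sessions, each with up to a constant times $\lambda/(Bq)$ adaptive calls. The requirement on $H$ in both parts reads
$$
Bnq^2\log(4m/\alpha)\lesssim\lambda^3 .
$$

**Remark 1.** In Example 1, let the fragments be consecutive, so that we may take $\delta=1/(2B)$. Let $Bd(K)=s\log n$ with $1/2<s<1$, and let $m$ be polynomial in $n$. With $\alpha=1/m$, Theorem 2 gives an error of $O_p(n^{1-s}\log^3n)$ tokens. The union bound for the scan is vacuous throughout this range.

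## 4 Lower bounds

The lower bounds use a benign user, whose laws $P_1,P_2,\dots$ are chosen in advance, possibly at random, and who publishes every fragment unchanged and in order. Let $\mathbb W_r$ be the joint law of the key and the first $r$ fragments. Let $\mathbb U_r$ be the corresponding law when the fragments are drawn from $P_1,P_2,\dots$ without using the key.

**Theorem 3.** *The following statements hold for every key distribution and every decoder.*

*(i) If all $P_i$ are uniform on one set of $A$ strings, then*
$$
\mathrm{TV}(\mathbb W_r,\mathbb U_r)\le\sqrt{\frac{rAB}{2n}} .
$$

*(ii) Let $\mathcal S_0,\dots,\mathcal S_{g-1}\subset\mathcal V^B$ each contain $A$ strings, and let $0<\eta\le1$. There are random laws $P_i$, supported on $\mathcal S_{i\bmod g}$ and satisfying $|AP_i(w)-1|\le\eta$ there, such that*
$$
\mathrm{TV}(\mathbb W_\infty,\mathbb U_\infty)\le\frac{C}{\eta}\sqrt{\frac{gA^2B}{n}} .
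$$
*The constant $C$ is absolute, and the distribution of $(P_i)$ does not depend on the decoder.*

Part (ii) does not involve the length of the text. An infinite text reveals the exact frequency of each string, and the key does perturb these frequencies. The proof shows that this perturbation can be absorbed into a small change of the unknown model.

**Corollary 1 (Square-root law).** *Let $B=1$, $2\le A\le n/2$ and $|\mathcal V|\ge2A$, and let $m$ be a multiple of 3. Consider texts that are non-watermarked up to some $\tau\in[m/3,2m/3]$ and then consist of calls, possibly adaptive, with $\max_wP(w)\le1/A$. Let $n\to\infty$.*

*(i) Suppose that $A^2/(n\log m)\to\infty$ and $mA/(n\log m)\to\infty$. Then EMS and Algorithm 1 give*
$$
|\hat\tau_1-\tau|=O_p(n/A),
$$
*uniformly over these texts. For every decoder and estimator, the worst-case probability of an error of at least $n/(8A)$ is at least $1/4$ for large $n$.*

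*(ii) Suppose that $A^2/n\to0$, with $m$ arbitrary. For every decoder and estimator, the worst-case probability of an error of at least $m/6$ is at least $1/2-o(1)$.*

**Remark 2.** The barrier also applies under a token-wise entropy condition. In Theorem 3(ii), take $g=1$, $\mathcal S_0=\mathcal V_0^B$ with $|\mathcal V_0|=K+1$, and $\eta=1/(2K+1)$. Every next-token probability is then at most $(1+\eta)/\{(1-\eta)(K+1)\}=1/K$. Thus, for fixed $K$ and $\epsilon>0$, no method works if $B\log(K+1)\le(\frac12-\epsilon)\log n$. Token-wise EMS works if $Bd(K)\ge(\frac12+\epsilon)\log n$. The ratio of $d(K)$ to $\log(K+1)$ tends to one as $K\to\infty$.

The rate $n/A$ cannot be reached by post-processing the scan $p$-values of the individual fragments.

**Proposition 1.** *In the setting of Corollary 1, use EMS with a vocabulary of at least $mA$ tokens. Let token $i$ be uniform on $\mathcal S_i$, whether or not it is watermarked, where the $\mathcal S_i$ are disjoint sets of size $A$. Consider any estimator computed from the text, the scan statistics $\min_kE_{k\tilde y_i}$, and independently resampled keys. For some $\tau$, its error is at least*
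$$
\tfrac12\min\{\lfloor(n/A)^2\rfloor,\ m/3\}
$$
*with probability at least $1/4$.*

### 4.1 Varied prompts

The least favorable text in Corollary 1 keeps drawing from the same small set of strings. To measure the benefit of variety, let $\mathcal P(A,M)$, for $M\ge A$, be the class of deterministic sequences of laws satisfying
$$
P_i(w)\le\frac1A,\qquad \sum_{i=1}^hP_i(w)\le\frac1A+\frac hM\qquad\text{for all }i,h,w.
$$
The second condition is automatic when $M=A$. The detector may observe as many fragments as it likes, and the null hypothesis is that the text is independent of the key.

**Theorem 4.** *Let $B=1$, $|\mathcal V|\ge4M$ and $n,A\to\infty$.*

*(i) If $AM/n\to\infty$, then under EMS there is a test whose Type I error and worst-case Type II error over $\mathcal P(A,M)$ both tend to zero.*

*(ii) If $AM/n\to0$, then for every decoder and test the sum of these errors is at least $1-o(1)$.*

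## 5 Discussions

Pooling evidence along a text permits segmentation when no window is significant. In the worst case it saves half of the entropy that a single response would need, and no more. Equivalently, a provider can roughly square the length of its key and still have long passages of short responses recognized.

Our results are theoretical, and the constants have not been optimized. The detection threshold in Theorem 4 is sharp in order, while the two segmentation conditions on $A$ in Corollary 1 differ by a factor $\sqrt{\log m}$. The exponent $1/2$ is attained by fragment-wise EMS, which needs the probabilities of whole fragments. For token-wise EMS with fixed $K$, the best constant lies between the bounds in Remark 2 and remains open.

The bound for infinite texts concerns detectors that do not know the laws of the calls. It also assumes that the decoder reads only a key window and a law. Schemes that reseed themselves by hashing the surrounding published text fall outside this model.

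# Appendix

## A Proofs of the main results

Throughout, $c$ and $C$ denote positive absolute constants. We handle overlapping key windows by the averaging argument of Hoeffding (1963).

**Lemma 1.** *Suppose that $\mathbb EF(\zeta)=0$, $|F|\le b$ and $\mathbb EF(\zeta)^2\le\sigma^2$. For a fixed set $U$ of offsets, let $S=\sum_{k\in U}F(\zeta_k)$. Then $\mathbb ES^2\le nB\sigma^2$ and, for $t>0$,*
$$
\mathbb P(S\ge t)\le\exp\Big\{-\frac{t^2}{2B(n\sigma^2+bt/3)}\Big\}.
$$

*Proof.* Let $S_j$ be the part of the sum with $k\equiv j\pmod B$. Then $S$ is the average of $BS_1,\dots,BS_B$. Each $BS_j$ is a sum of independent centered variables bounded by $Bb$, with total variance at most $nB\sigma^2$. By convexity, their common second moment bound and their common Bernstein bound on the moment generating function both pass to $S$. ∎

### Proof of Theorem 1

Fix a set $\mathcal W$ of at most $h$ strings. Let $X_k(\xi)$ indicate that some member of $\mathcal W$ matches $\zeta_k$. Its mean, and hence its variance, is at most $hq$. Since $nq\ge1\ge\lambda$, Lemma 1 gives, for every fixed $U$ and either sign,
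$$
\mathbb P\Big(\pm\sum_{k\in U}(X_k-\mathbb EX_k)\ge\frac{\lambda h}{16}\Big)
\le\exp\Big\{-\frac{\lambda^2h}{512B(nq+\lambda/48)}\Big\}\le e^{-h/L}. \tag{A.1}
$$

(i) Given $\tilde y_I$, the two counts in (1) have the same mean. Apply (A.1) to each.

(ii) Write $D=D(I)$ and number the calls counted by $D(I)$ in order. Let $\mathcal F_i$ be generated by the user's randomness, the offsets of the first $i$ of these calls, and the key entries in their windows. Then $\tilde y_I$ is $\mathcal F_D$-measurable. Given $\mathcal F_i$, all other key entries are i.i.d. with law $\nu$.

Say that a call is *fresh* if its window is disjoint from those of the preceding numbered calls. By (2) and $q\ge1/n$, call $i$ fails to be fresh with conditional probability at most $2BD/n\le1/4$. A fresh call returns a string matching its own window with conditional probability at least $\beta$.

Let $S$ count the calls that are fresh, match their own window, and lie completely in $I$. Then $S$ stochastically dominates a binomial variable with mean at least $3\lambda h/4$. Chernoff's bound gives
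$$
\mathbb P(S<\lambda h/2)\le e^{-\lambda h/24}\le e^{-h/L}.
$$

Form $\xi''$ from $\xi$ by resampling all entries in the windows of the $D$ calls. Given $\mathcal F_D$, the keys $\xi''$ and $\xi'$ are independent and have i.i.d. entries. Let $U$ be the set of offsets whose windows contain a resampled entry, so that $|U|\le2BD$. Take $\mathcal W=\mathcal W(I)$ and put $Y=\sum_{k\in U}X_k(\xi'')$.

Outside $U$, the indicators for $\xi$ and $\xi''$ agree. Inside $U$, the calls counted by $S$ supply $S$ distinct matched offsets for $\xi$. Therefore
$$
\Phi(\xi,I)-\Phi(\xi',I)\ge S-Y+\Phi(\xi'',I)-\Phi(\xi',I).
$$
By (2), $\mathbb E[Y\mid\mathcal F_D]\le2BDhq\le\lambda h/8$. Three conditional applications of (A.1) show that, except with probability $3e^{-h/L}$,
$$
Y\le\lambda h/4,\qquad \Phi(\xi'',I)-\Phi(\xi',I)\ge-\lambda h/8.
$$
Together with $S\ge\lambda h/2$, these inequalities imply (1). ∎

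### Proof of Theorem 2

(i) Call a cell *pure* if it lies within one segment. By Theorem 1, a pure cell of length $\ell\in[L,H]$ is mislabeled with probability at most $4e^{-\ell/L}$. Let $\mathcal E$ be the event that all pure cells of length $H$ are labeled correctly. Then $\mathbb P(\mathcal E^c)\le4me^{-H/L}\le\alpha$.

Every segment contains a pure cell of length $H$, and at most one cell separates the pure cells of consecutive segments. On $\mathcal E$, each change point $\tau$ therefore produces exactly one initial boundary $t$, with $|t-\tau|<H$, and there are no others.

Suppose that before a refinement step, $t$ is a multiple of $h$ and $|t-\tau|<h$. At most one of the four cells is not pure. If the pure ones are labeled correctly, the new $t$ is $\tau$ rounded up or down to a multiple of $h/2$. The same property then holds with $h/2$ in place of $h$. The cells used in this step, of length $\ell=h/2$, belong to the deterministic family of at most eight cells contained in $(\tau-4\ell,\tau+4\ell]$.

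Let $h_*$ be the power of two in $[xL,2xL)$. Suppose that $\mathcal E$ holds and that the pure cells in these families are labeled correctly for all $h_*\le\ell<H$. The error on reaching scale $\min(h_*,H)$ is then less than $h_*$, and the remaining steps move $t$ by less than $2h_*$. The final error is less than $3h_*<6xL$. The probability that one of these labels is wrong is at most
$$
32\sum_{i\ge0}e^{-2^ix}\le64e^{-x}.
$$

(ii) The argument for $\hat\tau_1$ uses only pure cells in the first segment or in $(\tau_1,\tau_1+2H]$. Define $\mathcal E$ using these cells alone. No calls precede $\tau_1$, so the latter cells have $D(I)\le\lceil2H/B\rceil\le3H/B$. Condition (2) follows from $48qH\le\lambda$. ∎

### Proof of Theorem 3

(i) Let $P$ be the common uniform law. Given the key, the fragments are i.i.d. with law $R(w)=n^{-1}\sum_k\mathbf 1\{G(\zeta_k,P)=w\}$. We have $\mathbb ER(w)=1/A$, and Lemma 1 gives $\operatorname{Var}R(w)\le B/(nA)$. Hence
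$$
\mathrm{KL}(\mathbb W_r\|\mathbb U_r)=r\,\mathbb E\,\mathrm{KL}(R\|P)\le rA\sum_w\operatorname{Var}R(w)\le\frac{rAB}{n}.
$$
Pinsker's inequality gives the claim.

(ii) We represent the effect of the key as a map $T$ acting on a random model parameter, and show that $T$ nearly preserves the law of that parameter. Comparing a measure with its image through Jacobians and topological degree goes back, for Gaussian measures, to Ramer (1974) and the theory in Üstünel and Zakai (2000). Integration by parts against a smooth prior also appears in tracing arguments (Dwork et al., 2015). We prove the quantitative bound needed here directly.

First let $g=1$, and identify $\mathcal S_0$ with $\{1,\dots,A\}$. Put
$$
\kappa=6A/\eta,\qquad \varepsilon^2=\kappa^2B/n.
$$
We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the theorem is trivial.

*Step 1: the laws of the calls.* Let $\rho(t)=\frac{315}{256}(1-t^2)^4\mathbf 1\{|t|\le1\}$, and let $\pi=\rho^{\otimes A}$. These are $C^3$ probability densities. On $(-1,1)$, the score $\psi=\rho'/\rho$ satisfies
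$$
\int\psi\rho=0,\qquad \iota:=\int\psi^2\rho<\infty,\qquad 0\le-\psi'(t)\le\frac8{(1-|t|)^2}. \tag{A.2}
$$
For $x\in\mathbb R^A$ with coordinate average $\bar x$, define the affine map
$$
\Pi(x)(w)=\frac1A+\frac{x_w-\bar x}{\kappa}.
$$
For $x\in[-3,3]^A$, this is a probability vector with $|A\Pi(x)(w)-1|\le\eta$. Draw $\theta,Z_1,Z_2,\dots$ independently from $\pi$, and set $P_i=\Pi(\theta+Z_i)$.

Let $[x]$ be the representative of $x$ modulo $6\mathbb Z^A$ in $[-3,3)^A$. For every $\theta\in\mathbb R^A$, define
$$
Q_\theta(w\mid\zeta)=\int\mathbf 1\{G(\zeta,\Pi([x]))=w\}\,\pi(x-\theta)\,dx,\qquad \bar Q_\theta=\mathbb E\,Q_\theta(\cdot\mid\zeta).
$$
These functions are periodic and $C^3$ in $\theta$, however irregular $G$ may be. Since $G$ preserves distributions, $\bar Q_\theta(w)\le2/A$ for all $\theta$, and $\bar Q_\theta=\Pi(\theta)$ for $\theta\in[-1,1]^A$. Set
$$
v(\theta)=\frac\kappa n\sum_{k=1}^n\{Q_\theta(\cdot\mid\zeta_k)-\bar Q_\theta\},\qquad T(\theta)=\theta+v(\theta).
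$$
The coordinates of $v$ sum to zero. Thus, on the support of $\pi$,
$$
\Pi(T(\theta))=\frac1n\sum_kQ_\theta(\cdot\mid\zeta_k).
$$
Given $(\xi,\theta)$, the watermarked fragments are therefore i.i.d. from $\Pi(T(\theta))$, while the unwatermarked fragments are i.i.d. from $\Pi(\theta)$.

Write $\operatorname{aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ for the Hellinger affinity, and $T_\#\pi$ for the law of $T(\theta)$ given the key. By data processing, the affinity between the two infinite streams, given the key, is at least $\operatorname{aff}(T_\#\pi,\pi)$. We will show that
$$
\mathbb E\operatorname{aff}(T_\#\pi,\pi)\ge1-C\varepsilon^2. \tag{A.3}
$$

*Step 2: the size of $v$.* Fix $\theta\in\mathbb R^A$. Let $\mathsf J(\zeta)$ be the Jacobian matrix of $Q_\theta(\cdot\mid\zeta)$ in $\theta$. With $Z\sim\pi$ and $\omega=G(\zeta,\Pi([\theta+Z]))$,
$$
\mathsf J_{wj}(\zeta)=-\mathbb E_Z[\mathbf 1\{\omega=w\}\psi(Z_j)],
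$$
where $Z_j$ now denotes the $j$th coordinate of $Z$. The variables $\psi(Z_j)$ are orthogonal with second moment $\iota$. Bessel's inequality gives $\sum_j\mathsf J_{wj}^2\le\iota Q_\theta(w\mid\zeta)$, and hence $\|\mathsf J\|_F^2\le\iota$. Also $\mathbb EQ_\theta(w\mid\zeta)^2\le2/A$. Applying Lemma 1 to each entry yields
$$
\mathbb E\,v_w(\theta)^2\le2\varepsilon^2/A,\qquad \mathbb E\|\nabla v(\theta)\|_F^2\le\iota\varepsilon^2. \tag{A.4}
$$

For unit vectors $a,b$, the Cauchy–Schwarz inequality gives
$$
\langle a,\mathsf Jb\rangle^2\le\iota\sum_wa_w^2Q_\theta(w\mid\zeta).
$$
So $\langle a,\mathsf Jb\rangle$ is bounded by $\sqrt\iota$ and has second moment at most $2\iota/A$. For $u\ge1$, Lemma 1 and $\kappa\ge A$ give
$$
\mathbb P\big(\langle a,\nabla v\,b\rangle\ge u/2\big)\le\exp\Big\{-\frac{u^2}{8\varepsilon^2\{2\iota/A+\sqrt\iota\,u/(3\kappa)\}}\Big\}\le e^{-cAu/\varepsilon^2}.
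$$
The unit sphere has a $1/4$-net with at most $9^A$ points, and the operator norm is at most twice the maximum of the bilinear form over pairs from this net. Therefore
$$
\mathbb P(\|\nabla v(\theta)\|_{\rm op}\ge u)\le81^Ae^{-cAu/\varepsilon^2},\qquad u\ge1. \tag{A.5}
$$

*Step 3: folds of $T$ are negligible.* The map $T$ need not be injective. However, it differs from the identity by a bounded function, so it is proper and has Brouwer degree one. By Sard's theorem, almost every $y$ has finitely many preimages, all with nonzero Jacobian determinant, and the signs of these determinants sum to one. If $N_-(y)$ of them are negative, then $y$ has $1+2N_-(y)$ preimages.

Let $z^-=\max(-z,0)$. By the area formula,
$$
\Delta:=\int\pi(y)N_-(y)\,dy=\int\pi(T(x))\,(\det\nabla T(x))^-\,dx .
$$
The function $v$ is periodic, at most one $6\mathbb Z^A$-translate of any point lies in the support of $\pi$, and $\pi\le2^A$. It follows that
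$$
\Delta\le2^A\int_{[-3,3)^A}(\det\nabla T)^- .
$$
A negative determinant requires $\|\nabla v\|_{\rm op}\ge1$, and always $|\det\nabla T|\le(1+\|\nabla v\|_{\rm op})^A$. Thus (A.5) gives, for small $\varepsilon$,
$$
\mathbb E\Delta\le\sum_{u=1}^\infty\big\{12\cdot81\,(2+u)e^{-cu/\varepsilon^2}\big\}^A\le C\varepsilon^4. \tag{A.6}
$$

For $\theta\in(-1,1)^A$, put $\Lambda(\theta)=\pi(T(\theta))\,|\det\nabla T(\theta)|/\pi(\theta)$. The area formula also gives
$$
\int\sqrt\Lambda\,\pi=\int\sum_{x\in T^{-1}(y)}\sqrt{\frac{\pi(y)\pi(x)}{|\det\nabla T(x)|}}\ dy.
$$
Where $y$ has one preimage $x$, the absolutely continuous part of $T_\#\pi$ has density $\pi(x)/|\det\nabla T(x)|$. These $y$ contribute at most $\operatorname{aff}(T_\#\pi,\pi)$.

Almost every other $y$ has at most $3N_-(y)$ preimages. Since $\int\sum_{x\in T^{-1}(y)}\pi(x)/|\det\nabla T(x)|\,dy\le1$, the Cauchy–Schwarz inequality bounds their contribution by $\sqrt{3\Delta}$. Hence
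$$
\operatorname{aff}(T_\#\pi,\pi)\ge\int\sqrt\Lambda\,\pi-\sqrt{3\Delta}. \tag{A.7}
$$

*Step 4: the main term.* Take $\theta\sim\pi$ independently of the key, and define
$$
X=\sum_w\{\psi(\theta_w)v_w+\partial_wv_w\},\qquad W=\sum_w\frac{v_w^2}{(1-|\theta_w|)^2}+\|\nabla v\|_F^2 .
$$
Since $\int(1-|t|)^{-2}\rho(t)\,dt<\infty$, (A.4) gives $\mathbb EW\le C\varepsilon^2$.

For each key, $X=\operatorname{div}(\pi v)/\pi$. We integrate by parts in $\theta$; the boundary terms vanish because $\rho$ and $\rho'$ vanish at $\pm1$. This gives $\mathbb EX=0$ and
$$
\begin{aligned}
\mathbb EX^2&=-\mathbb E\langle v,\nabla X\rangle\\
&=-\mathbb E\sum_j\psi'(\theta_j)v_j^2-\mathbb E\sum_{j,w}v_j\{\psi(\theta_w)+\partial_w\}\partial_jv_w\\
&=-\mathbb E\sum_j\psi'(\theta_j)v_j^2+\mathbb E\sum_{j,w}(\partial_wv_j)(\partial_jv_w)\ \le\ 8\,\mathbb EW .
\end{aligned}
$$

On $\{W\le1/4\}$ we have $|v_w|\le(1-|\theta_w|)/2$ for all $w$, and $\|\nabla v\|_F\le1/2$. Taylor's formula and (A.2) then give
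$$
\log\frac{\rho(\theta_w+v_w)}{\rho(\theta_w)}\ge\psi(\theta_w)v_w-\frac{16v_w^2}{(1-|\theta_w|)^2}.
$$
The power series for the logarithm, with $|\operatorname{tr}(\nabla v)^j|\le\|\nabla v\|_F^j$ for $j\ge2$, gives
$$
\log\det\nabla T\ge\operatorname{tr}\nabla v-\|\nabla v\|_F^2 .
$$
On this event, therefore, $\sqrt\Lambda\ge1+\frac12\log\Lambda\ge1+X/2-8W$. Using $\mathbb EX=0$ and $\mathbb P(W>1/4)\le4\mathbb EW$, we obtain
$$
\mathbb E\sqrt\Lambda\ge1-4\mathbb EW-8\mathbb EW-\tfrac12\sqrt{8\mathbb EW\cdot4\mathbb EW}\ge1-C\varepsilon^2 .
$$
Together with (A.6) and (A.7), this proves (A.3).

*Step 5: conclusion.* For general $g$, use an independent copy of the construction on each $\mathcal S_j$. Given the key, the $g$ streams are independent, so their affinities multiply. The expected value of one minus the total affinity is thus at most $Cg\varepsilon^2$. The key has the same marginal law under $\mathbb W_\infty$ and $\mathbb U_\infty$. The inequality $\mathrm{TV}\le\sqrt{2(1-\operatorname{aff})}$ and Jensen's inequality now give $\mathrm{TV}(\mathbb W_\infty,\mathbb U_\infty)\le C\sqrt g\,\varepsilon$. ∎

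### Proof of Corollary 1

For the upper bound, use Example 2 with $\delta=1$ and $\alpha=1/m$. Then $L\asymp n/A$ and $H\asymp(n/A)\log m$. The assumptions imply $m\to\infty$, and they give $2H\le m/3$ and $48qH\le\lambda$ for large $n$. Theorem 2(ii) applies.

For the lower bounds, let $r\le m/3$. Start with $m/3$ fixed tokens, and follow them with a block of $r$ fragments generated under either $\mathbb W_r$ or $\mathbb U_r$. Complete the text with calls whose law is uniform on a fixed set of $A$ tokens. The change point is $m/3$ in the first case and $m/3+r$ in the second.

Given the key, the rest of the text is independent of the block and has the same law in both cases. Thus, in one of the two cases, any estimator errs by at least $r/2$ with probability at least
$$
\tfrac12\{1-\mathrm{TV}(\mathbb W_r,\mathbb U_r)\}. \tag{A.8}
$$
When the laws $P_i$ are random, the worst case over deterministic sequences is at least as large as this average.

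For (i), take $r=\lfloor n/(2A)\rfloor\ge n/(4A)$. Theorem 3(i) bounds the total variation by $1/2$. For (ii), take $r=m/3$ and apply Theorem 3(ii) with $g=\eta=1$ and a set of $2A$ tokens. The resulting laws are bounded by $1/A$, and the total variation is $O(A/\sqrt n)$. ∎

### Proof of Proposition 1

Let $Y_i=\min_kE_{k\tilde y_i}$. The pairs $(\tilde y_i,Y_i)$ are independent, because they use disjoint columns of the key. For a non-watermarked token, $Y_i$ is exponential with rate $n$. For a watermarked token, the winning entry has rate $A$ and the other $n-1$ entries of its column have rate one, so $Y_i$ has rate $n+A-1$. In both cases $Y_i$ is independent of $\tilde y_i$.

With $x=(A-1)/n$, the divergence from the first law to the second is $x-\log(1+x)\le x^2/2$. Let $r=\min\{\lfloor(n/A)^2\rfloor,m/3\}$. Moving the change point from $m/3$ to $m/3+r$ changes the law of the available data by a divergence of at most $1/2$, and hence by a total variation of at most $1/2$. The two-point argument in (A.8) finishes the proof. ∎

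### Proof of Theorem 4

(i) The assumptions allow us to choose $h$ with $\max(1,n/A)\ll h\ll\min(M,n)$. Let $\mathcal W$ be the set of distinct tokens among the first $h$, and put
$$
\Psi(\xi)=\#\{(k,w):w\in\mathcal W,\ E_{kw}\le1/A\}.
$$
Reject when $\Psi(\xi)-\Psi(\xi')\ge h/4$. For two independent keys that are independent of the text, this difference has mean zero and variance at most $2nh/A=o(h^2)$. The Type I error therefore tends to zero.

Under the alternative, let $k_i$ and $w_i$ be the offset and output of call $i$, and call $(k_i,w_i)$ a *winning pair*. Each ratio $\gamma_i=E_{k_iw_i}/P_i(w_i)$ is marginally standard exponential. Condition on all $(k_i,w_i,\gamma_i)$, $i\le h$. The only constraints on the non-winning entries are
$$
E_{kw}>t_{kw}:=\max_{i:k_i=k}\gamma_iP_i(w),
$$
where an empty maximum is zero. Define $E''_{kw}=E_{kw}-t_{kw}$ for non-winning pairs, and draw $E''_{kw}$ afresh for winning pairs. By memorylessness, the resulting key $\xi''$ has independent standard exponential entries and is independent of the conditioning variables.

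Let $S$ count the distinct winning pairs with $E_{kw}\le1/A$. Counting fresh calls as in the proof of Theorem 1, and using $h=o(n)$, gives $S\ge h/2$ with probability tending to one.

Let $Y$ count the winning pairs with $E''_{kw}\le1/A$, together with the non-winning pairs having $w\in\mathcal W$ and $1/A-t_{kw}<E''_{kw}\le1/A$. Then
$$
\Psi(\xi)\ge\Psi(\xi'')+S-Y.
$$
The exponential density is at most one, and
$$
\sum_{i\le h}P_i(\mathcal W)^2\le\sum_{w\in\mathcal W}\sum_{i\le h}P_i(w)\le h(1/A+h/M).
$$
Since $\mathbb E\sum_i\gamma_i^2=2h$, the Cauchy–Schwarz inequality gives
$$
\mathbb EY\le\frac hA+\mathbb E\sum_{i\le h}\gamma_iP_i(\mathcal W)\le\frac hA+h\sqrt{2(1/A+h/M)}=o(h).
$$
Finally, $\Psi(\xi'')-\Psi(\xi')=o_p(h)$ by the variance bound above. The test therefore rejects with probability tending to one, uniformly over $\mathcal P(A,M)$.

(ii) Apply Theorem 3(ii) with $\eta=1$ and $g=\lceil M/A\rceil$ disjoint sets of $2A$ tokens, which use at most $4M$ tokens in all. Every resulting sequence satisfies $P_i(w)\le1/A$ and
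$$
\sum_{i\le h}P_i(w)\le\frac{\lceil h/g\rceil}{A}\le\frac1A+\frac hM ,
$$
so it belongs to $\mathcal P(A,M)$. Under $\mathbb U_\infty$ the text is independent of the key, and $\mathrm{TV}(\mathbb W_\infty,\mathbb U_\infty)\le C\sqrt{AM/n}\to0$. The sum of the two errors of any test is at least one minus this distance. ∎
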